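\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\Exp}[1]{\mathbb{E}\left[#1\right]}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\title{Infinite-horizon Fuk-Nagaev inequalities by dominated convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Janssen and Zwart bounded the tail of the supremum of a random walk with
negative drift whose i.i.d.\ increments have a finite moment of order $\beta>1$
and are truncated at a sufficiently high level. We show that their bound
follows in a few lines from Bernoulli's inequality and dominated convergence.
A short convexity argument makes the required truncation level explicit.
We also recover their companion bound for tails of log-normal and Weibull type.
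\end{abstract}

\section{Introduction and main results}

Let $X,X_1,X_2,\ldots$ be i.i.d.\ integrable random variables with mean
$\mu<0$, and write $X^+=\max\{X,0\}$ and $\mu_\beta=\Exp{|X|^\beta}$.
Given a truncation level $y>0$, put
\begin{equation}
  S_n(y)=\sum_{i=1}^n\min\{X_i,y\},\qquad M(y)=\sup_{n\geq0}S_n(y),
\end{equation}
where $S_0(y)=0$. Tail bounds for truncated sums with a fixed number of terms
go back to Fuk and Nagaev \cite{FN,Nagaev}. Janssen and Zwart \cite{JZ} proved
two such bounds for $M(y)$ and applied the first to a ruin problem with
re-insurance. The purpose of this note is to give a simpler proof of that
result.

The starting point, here as in \cite{JZ}, is Lundberg's inequality: for $s>0$,
\begin{equation}
\label{lundberg}
  \Exp{e^{s\min\{X,y\}}}\leq1
  \quad\Longrightarrow\quad
  \Prob{M(y)>x}\leq e^{-sx},\qquad x>0.
\end{equation}
This is the maximal inequality for the nonnegative supermartingale
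$e^{sS_n(y)}$, $n\geq0$, which starts at $1$. Asymptotics of the largest
admissible $s$, for particular tails and in a L\'evy setting, can be found in
\cite{AP}.

The main theorem is the following. It is Theorem 1.1 of \cite{JZ}, where it is
stated for heavy-tailed $X$ with $\mu_\beta<\infty$.

\begin{theorem}
\label{thm1}
Let $\beta>1$ and $\Exp{(X^+)^\beta}<\infty$. Then, for some finite $y_\beta$,
\begin{equation}
\label{bound1}
  \Prob{M(y)>x}\leq y^{-(\beta-1)x/y},\qquad x>0,\ y>y_\beta.
\end{equation}
\end{theorem}

For $\mu_\beta<\infty$, formula (\ref{ybeta}) below provides an explicit
$y_\beta$, and the first remark in Section \ref{sec2} gives a variant that never
exceeds the threshold of \cite{JZ}. The second result concerns lighter tails,
such as log-normal and heavy Weibull tails, described through
\[
  q(u)=-\log\Prob{X>u}.
\]
It is Theorem 1.2 of \cite{JZ}, without the assumption $\mu_2<\infty$.

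\begin{theorem}
\label{thm2}
Let $\kappa,\eta\in(0,1)$ and $y_\kappa\geq1$. Suppose that, on
$[y_\kappa,\infty)$, the function $q$ is concave and satisfies
$(\log u)^{1+\kappa}\leq q(u)\leq u^{1-\kappa}$. Then, for some finite
$y_\eta^*$,
\begin{equation}
\label{bound2}
  \Prob{M(y)>x}\leq\left(\frac{y\Prob{X>y}}{\eta|\mu|}\right)^{x/y},
  \qquad x>0,\ y>y_\eta^*.
\end{equation}
\end{theorem}

For $\mu_2<\infty$, formula (\ref{yeta}) provides an explicit $y_\eta^*$, again
no larger than that of \cite{JZ}.

The proof of Theorem \ref{thm1} in \cite{JZ} follows Lemma 1.4 of
\cite{Nagaev}. The exponential moment is cut into three integrals, at $0$ and
at $\beta/s$, and in each of them a Taylor remainder is compared with a power
of order $\beta$ or $\min\{2,\beta\}$. This brings in two extremal constants,
which are then estimated in an appendix. Kugler and Wachtel \cite{KW} had
earlier used Fuk-Nagaev estimates of this kind, separately for $\beta\leq2$ and
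$\beta>2$, to obtain $\Exp{e^{sX};X\leq y}\leq1$ for exponents of the form
$s=y^{-1}\log(1+Cy^{\beta-1})$.

Our observation is that these estimates can be avoided. For
$s=(\beta-1)y^{-1}\log y$, the function $e^{su}$ lies below $(1+u)^{\beta-1}$ on
the whole interval $[0,y]$, and this majorant does not depend on $y$. The
textbook argument that a light-tailed variable with negative mean has
$\Exp{e^{sX}}<1$ for small $s>0$ therefore still works when the truncation level
grows as $s$ decreases. The closest argument of this type that we know is Lemma
4 of Denisov, Foss and Korshunov \cite{DFK}. They combine concavity with a
first-order expansion, over three ranges of $X$, to show that
$\Exp{e^{g(x+X)}}\leq e^{g(x)}$ for suitable concave $g$ and large $x$. For
Theorem \ref{thm2} our simplification is more modest: we keep the convexity step
of \cite{JZ} and shorten the rest.

Section \ref{sec2} contains the proof of Theorem \ref{thm1}. Section \ref{sec3}
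contains that of Theorem \ref{thm2}, and ends by showing that (\ref{bound2})
also holds for a family of nearly exponential tails for which it was
conjectured to fail. All references to specific parts of \cite{JZ} are to the
arXiv version of March 2024.

\section{Proof of Theorem \ref{thm1}}
\label{sec2}

Put $p=\beta-1$. For $y>1$, let $s=(p\log y)/y$, $Z=\min\{X,y\}$ and
\begin{equation}
\label{defD}
  D=\frac{e^{sZ}-1}{s}=\int_0^Z e^{su}\,du.
\end{equation}
By Bernoulli's inequality, $y^\theta\leq1+\theta(y-1)$ for $\theta\in[0,1]$, so
that
\begin{equation}
\label{key}
  e^{su}=\bigl(y^{u/y}\bigr)^p\leq(1+u)^p,\qquad 0\leq u\leq y.
\end{equation}
Since also $e^{su}\leq1$ for $u\leq0$, we have $|D|\leq|X|(1+X^+)^p$, and the
right-hand side is integrable. As $y\to\infty$, we have $s\to0$ and $Z=X$
eventually, so $D\to X$. Dominated convergence gives $\Exp{D}\to\mu<0$. Hence
$\Exp{e^{sZ}}<1$ for all large $y$, and (\ref{lundberg}) yields (\ref{bound1}).
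This proves Theorem \ref{thm1}.\qed

\bigskip
\noindent
{\bf An explicit threshold.}
Assume now that $\mu_\beta<\infty$. The function $\phi(v)=e^v-1-v$ is
nonnegative and convex, and it increases on $[0,\infty)$. Its power series shows
that $\phi(\lambda v)\leq\lambda^2\phi(v)$ for $|\lambda|\leq1$ and $v\geq0$. We
replace (\ref{key}) by the inequality
\begin{equation}
\label{pointwise}
  y\,\phi(sz)\leq|z|^\beta+\phi(p)|z|,\qquad y>1,\ z\leq y.
\end{equation}
To prove it, let $0<z\leq y$ and $\theta=z/y$. From $v\leq\sinh v$, $v\geq0$, we
get $\log(1/\theta)\leq\theta^{-1/2}-\theta^{1/2}$. With
$\log^+z=\max\{\log z,0\}$, it follows that
\[
  sz=\theta p\log z+p\,\theta\log(1/\theta)
  \leq\theta\cdot p\log^+z+(1-\theta)\cdot p\sqrt\theta .
\]
The right-hand side is a convex combination, so
\begin{equation}
\label{convex}
  \phi(sz)\leq\theta\,\phi(p\log^+z)+\phi(p\sqrt\theta)
  \leq\frac zy\bigl(\phi(p\log^+z)+\phi(p)\bigr).
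\end{equation}
As $\phi(p\log^+z)\leq z^p$, this gives (\ref{pointwise}) for $0<z\leq y$, and
then for $|z|\leq y$ because $\phi(sz)\leq\phi(s|z|)$. For $z<-y$, we simply have
$y\phi(sz)\leq ys|z|=|z|\log(y^p)\leq|z|^\beta$.

Now take $z=Z$ in (\ref{pointwise}). Since $Z\leq X$ and $|Z|\leq|X|$,
\begin{equation}
\label{expect}
  y\left(\Exp{e^{sZ}}-1\right)=ys\,\Exp{Z}+\Exp{y\phi(sZ)}
  \leq-p|\mu|\log y+\mu_\beta+\phi(p)\Exp{|X|}.
\end{equation}
The last expression is negative, and so (\ref{bound1}) holds, as soon as $y$
exceeds
\begin{equation}
\label{ybeta}
  y_\beta=\exp\left\{
  \frac{\mu_\beta+(e^{\beta-1}-\beta)\Exp{|X|}}{(\beta-1)|\mu|}\right\}.
\end{equation}

\noindent
{\bf Remarks.}
\begin{enumerate}
\item
The value (\ref{ybeta}) is not always below the threshold of \cite{JZ}, but
(\ref{convex}) also yields one that is at least as good in every case. To state
their threshold, let $\delta=\min\{2,\beta\}$,
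$\mu_r^\pm=\Exp{((\pm X)^+)^r}$ and
\[
  A=\sup_{y>1}ys^\delta,\qquad
  MG_\delta=\sup_{v>0}\frac{\phi(-v)}{v^\delta},\qquad
  ME_\delta=\sup_{v>0}\frac{e^{-v}\phi(v)}{v^\delta}.
\]
Then (2.23) of \cite{JZ} is the case $b=e^\beta A\,ME_\delta$ of
\begin{equation}
\label{yb}
  \exp\left\{
  \frac{\mu_\beta^++b\,\mu_\delta^++A\,MG_\delta\,\mu_\delta^-}{p|\mu|}\right\}.
\end{equation}
We can take $b=\phi(p)$. Indeed, $y\phi(sz)\leq z^\beta+\phi(p)z^\delta$ holds
for $1\leq z\leq y$ by (\ref{pointwise}). It holds for $0\leq z\leq1$ because
$y\phi(sz)\leq z^2y\phi(s)\leq z^2\phi(p)$, by (\ref{convex}) at $z=1$. For
$z<0$ we use, as in \cite{JZ}, the bound
$y\phi(sz)\leq A\,MG_\delta|z|^\delta$, which is immediate from the definitions.
Taking expectations as in (\ref{expect}) gives the threshold (\ref{yb}) with
$b=\phi(p)$. Finally, the choices $y=e$ and $v=p$ show that $A\geq p^\delta/e$
and $ME_\delta\geq e^{-p}\phi(p)/p^\delta$, whence
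$\phi(p)\leq e^\beta A\,ME_\delta$.

\item
Neither argument needs to know whether $\beta\leq2$ or $\beta>2$, and the two
are independent of each other. When $\mu_\beta<\infty$, the steps
(\ref{pointwise})--(\ref{ybeta}), together with (\ref{lundberg}), are by
themselves a complete proof of Theorem \ref{thm1}.
\end{enumerate}

\section{Proof of Theorem \ref{thm2}}
\label{sec3}

Put $c=\eta|\mu|$, and define $Z$ and $D$ as in (\ref{defD}), now with
$s=(q(y)-\log(y/c))/y$. The right-hand side of (\ref{bound2}) equals $e^{-sx}$,
so by (\ref{lundberg}) it is enough to show that $s>0$ and $\Exp{D}\leq0$ for
large $y$. The function
\[
  h(u)=e^{su}\,\Prob{X>u}=e^{su-q(u)}
\]
is convex on $[y_\kappa,\infty)$, and $h(y)=c/y$.

Let $y_0$ be the least number with $y_0\geq\max\{c,y_\kappa^{1/\kappa}\}$ and
\begin{equation}
  e^{1-(\kappa\log y)^{1+\kappa}}\leq c/y,\qquad y>y_0.
\end{equation}
Take $y>y_0$ and $a=y^\kappa\in[y_\kappa,y]$. The lower bound on $q$ gives
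$e^{1-q(a)}\leq c/y$. In particular $q(y)\geq q(a)>\log(y/c)>0$, and so
$0<s\leq q(y)/y\leq1/a$ by the upper bound on $q$. Therefore
$h(a)\leq e^{1-q(a)}\leq c/y$. As in (3.5) of \cite{JZ}, convexity extends the
bound $h\leq c/y$ from the endpoints to all of $[a,y]$. Consequently,
\begin{equation}
\label{split}
  \Exp{D}=\Exp{D'}+\int_a^yh(u)\,du\leq\Exp{D'}+c,
  \qquad D'=\int_0^{\min\{X,a\}}e^{su}\,du.
\end{equation}
Since $sa\leq1$, we have $|D'|\leq e|X|$, and $D'\to X$ as $y\to\infty$. By
dominated convergence, $\Exp{D'}+c\to\mu+c<0$. This proves Theorem
\ref{thm2}.\qed

\bigskip
\noindent
{\bf Remarks.}
\begin{enumerate}
\item
Suppose that $\mu_2<\infty$. The inequality $e^v\leq1+v+v^2$, $v\leq1$, gives
$D'\leq X+sX^2$. Thus $\Exp{D}\leq\mu+c+\mu_2y^{-\kappa}$ for $y>y_0$, and we may
take
\begin{equation}
\label{yeta}
  y_\eta^*=\max\left\{y_0,
  \left(\frac{\mu_2}{(1-\eta)|\mu|}\right)^{1/\kappa}\right\}.
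\end{equation}
In the threshold (3.18) of \cite{JZ}, the first entry is at least $y_0$, and the
second has $e\mu_2/2$ in place of $\mu_2$.

\item
It is conjectured at the end of Section 3 of \cite{JZ} that (\ref{bound2}) fails
when $q(u)=u/(\log u)^\zeta$ with $\zeta\in(0,1)$. In fact (\ref{bound2}) holds
whenever $q$ has this form for all large $u$. Choose $u_0\geq e^2$ such that the
formula is valid on $[u_0,\infty)$; then $q$ is concave there. Keep $s$ and $h$
as above, but take $a=y/2$. For large $y$ we have
$0<s\leq(\log y)^{-\zeta}\leq1$, so the mean value theorem gives, for
$u_0\leq u\leq a$,
\[
  h(u)\leq\exp\left\{\frac{u}{(\log2u)^\zeta}-\frac{u}{(\log u)^\zeta}\right\}
  \leq\exp\left\{-\frac{\zeta u\log2}{(\log2u)^{1+\zeta}}\right\}.
\]
This majorant does not depend on $y$ and decays faster than every power of $u$.
Hence $h(a)\leq c/y$ for large $y$, and (\ref{split}) remains valid. Moreover,
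$h\leq e^{u_0}$ on $[0,u_0]$, so dominated convergence gives
\[
  \Exp{D'}=\int_0^ah(u)\,du-\int_{-\infty}^0e^{su}\,\Prob{X\leq u}du
  \longrightarrow\mu .
\]
Thus $\Exp{D}<0$ for all large $y$, and (\ref{bound2}) follows as before.
\end{enumerate}

\end{document}
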